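# SteinLand: Landing as Singular-Value Shrinkage for Rank-Adaptive LoRA Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

A Stiefel constraint on the basis factor of a low-rank adapter (LoRA) changes neither the representable weights nor a product-space update direction. Yet the way the constraint is restored has been observed to change the solution. We determine this effect for projected-gradient directions with momentum, in the small-step limit with isotropic noise. For an $m\times n$ adapter of rank $r$, Landing multiplies the stationary law by the shrinkage prior $\prod_i\sigma_i^{-a}$, with an explicit exponent $a$. If the minimizer has rank $k$, the effective number of parameters falls from $r(m+n-r)$ by exactly $a(r-k)$. Applying the correction to both factors, a variant we call SteinLand, makes $a$ adjustable. For restricted strongly convex losses, we prove global oracle inequalities with no regularity assumption on the factors. We then prove a separation in sample complexity. For the squared loss, every step-size schedule without Landing pays for $r(m+n-r)$ parameters. SteinLand pays for $k(m+n-k)+(r-k)(r-k+2)$, whose first term is the cost when the true rank is known.

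## 1 Introduction

LoRA fine-tunes a layer through an increment $W=BA$ whose rank $r$ is fixed before training (Hu et al., 2022). The rank $k$ that the task needs is unknown, so $r$ is often too large. Several optimizers also require $B^\top B=I$, enforced by a retraction (Park et al., 2025) or by a Landing correction (Ablin and Peyré, 2022; Y. Zhang et al., 2026). ProLand (Zhou et al., 2026) combines Landing with directions designed in the space of the product. Its authors give an example in which the feasibility treatment changes the solution, and they report higher test accuracy with Landing than without it.

Their theory does not explain this advantage. The constraint excludes no product, and the ProLand direction does not depend on how the product is factored. Why, then, should restoring the constraint give a better adapter, and by how much?

We answer this question in a noise-dominated limit, starting from the exact Gram recursion of Zhou et al. The answer has two parts.

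**First, Landing is a shrinkage estimator.** Gradient noise rotates the columns of $B$, and each rotation lengthens them slightly. The excess length is stored in $B^\top B-I$. Landing removes it without returning it to $A$, which lowers each singular value $\sigma_i$ of the product in proportion to $1/\sigma_i$. This is the form of the Efron–Morris estimator. Its strength is set by the noise and does not depend on the Landing step size.

**Second, this shrinkage removes the cost of unused rank.** Without it, every adapter direction accumulates noise from about $m+n$ coordinates. Landing cancels about $m$ of these in each unused direction. Momentum weakens the cancellation by an explicit factor. **SteinLand** applies the same correction to $A$ as well, which offsets momentum and can also cancel the remaining $n$.

The resulting gain in sample complexity is about $r/k$ for the squared loss, against every step-size schedule for the method without Landing. We also obtain global guarantees at constant step size that need no spectral gap and no lower bound on $\sigma_r(A_t)$.

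The scope is as follows. Our risk bounds concern the diffusion limit of the iteration, which we derive rigorously. We keep the reprojected momentum, factor realization and Landing step of ProLand, but omit its polar map.

### 1.1 Related Work and Positioning

Product-space optimizers include LoRA-Pro (Wang et al., 2025), LoRA-TSD (Andriianov et al., 2026) and ProLand. The latter two have stationarity guarantees under conditioning assumptions on the factors. Wang et al. (2026) study stationarity for factor-gradient methods. Landscape results give conditions that exclude spurious minima (Kim et al., 2025; B. Zhang et al., 2026), and our rank condition has the same quadratic order as in the latter work. These results do not compare the statistical error of different feasibility treatments.

At a regular minimizer, the choice of retraction does not affect the leading error of Riemannian stochastic gradient descent (Tripuraneni et al., 2018). A minimizer of rank $k<r$ is a singular point, and we show that there the choice does affect it. In over-parameterized matrix sensing, the error bounds of Zhuo et al. (2024) scale with the specified rank, while Ding et al. (2022) recover the true-rank rate by early stopping. Our method uses neither a validation set nor a truncation step.

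Reciprocal singular-value shrinkage is due to Efron and Morris (1972) and Stein (1974), and Matsuda and Komaki (2015) study the corresponding prior. Effective dimensions of factorized Bayesian models are computed by Aoyagi and Watanabe (2005), and Ferry et al. (2026) study them for LoRA. Langevin dynamics on fixed-rank matrices (Yu et al., 2023) and noise-induced rank reduction in linear networks (Varre et al., 2024) are also related. What is new here is that a feasibility correction generates the prior. Our global analysis uses the locally stationary laws of Balasubramanian et al. (2022) and Liu et al. (2024), with test fields built for the Stiefel factorization.

## 2 Problem Setup and Preliminaries

We minimize $f(BA)$ over $B\in\mathrm{St}(m,r)$ and $A\in\mathbb R^{r\times n}$, where $r+2\le\min\{m,n\}$. Unmarked matrix norms and inner products are Frobenius.

**Product geometry.** Let $\mathcal M_r$ be the manifold of $m\times n$ matrices of rank $r$, with the induced metric and volume. For $W\in\mathcal M_r$, put $P=WW^\dagger$ and $Q=W^\dagger W$. The orthogonal projector onto the tangent space $\mathcal S_W$ is
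$$\Pi Z=PZ+(I-P)ZQ.$$
We write $\ell(W)=\sum_{i\le r}\log\sigma_i(W)$ and $W^{\dagger\top}=(W^\dagger)^\top$.

**Parameter counts.** Define
$$d=\dim\mathcal M_r=r(m+n-r),\qquad d_k(a)=d-a(r-k),\qquad a_{\max}=m+n-2r-2.$$
Two values will matter:
$$d_k(m-r)=rn+k(m-r),\qquad d_k(a_{\max})=k(m+n-k)+(r-k)(r-k+2).$$

A target is denoted by $W_\star$, and its singular values by $\theta_1\ge\theta_2\ge\cdots$. The *squared loss* is $f(W)=\frac12\|W-W_\star\|^2$.

## 3 The SteinLand Method

Write $W_t=B_tA_t$, and let $G_t$ be a stochastic gradient at $W_t$.

> **Algorithm 1: SteinLand**
>
> **Require:** feasible $B_0$; full-rank $A_0$; $\bar H_{-1}=0$; momentum $\beta\in[0,1)$; steps $\gamma_t$; Landing step $\rho\in[0,1/2]$; coupling $\lambda\ge-1$.
>
> For $t=0,1,\dots$:
>
> 1. $\bar H_t\gets\beta\Pi_t\bar H_{t-1}+(1-\beta)\Pi_tG_t$ and $J_t\gets\beta\bar H_t+(1-\beta)\Pi_tG_t$.
> 2. $D_{A,t}\gets B_t^\dagger J_t$ and $D_{B,t}\gets(I-P_t)J_tA_t^\dagger$.
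> 3. $C_t\gets B_t^\top B_t-I_r$.
> 4. $B_{t+1}\gets B_t-\gamma_tD_{B,t}-\rho B_tC_t$.
> 5. $A_{t+1}\gets A_t-\gamma_tD_{A,t}-\lambda\rho C_tA_t$.

For $\lambda=0$, this is ProLand with $J_t$ in place of $\operatorname{polar}(J_t)$. The low-rank implementation of Zhou et al. therefore applies, using factor gradients and $O((m+n)r)$ storage.

**The product increment.** Let $\Delta_t=\gamma_tJ_t$. For full-rank factors,
$$W_{t+1}=W_t-\Delta_t+(I-P_t)\Delta_tW_t^\dagger\Delta_t-(1+\lambda)\rho B_tC_tA_t+O(\|\Delta_t\|\|C_t\|+\|C_t\|^2).\tag{1}$$
For $\rho=0$, the remainder vanishes and the recursion depends on the factors only through $W_t$. Omitting Landing thus gives exactly the same products as retracting $B$ and compensating in $A$.

**Landing as shrinkage.** Since $B_t^\top D_{B,t}=0$, the Gram recursion of Zhou et al. gives
$$C_{t+1}=(1-2\rho)C_t+\gamma_t^2D_{B,t}^\top D_{B,t}+O(\|C_t\|^2).\tag{2}$$
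On average, $\rho C_t$ therefore equals $\frac12\gamma_t^2D_{B,t}^\top D_{B,t}$. Under isotropic noise this is a multiple of $(A_tA_t^\top)^{-1}$, so the Landing term in (1) is a multiple of $-W_t^{\dagger\top}$.

**The shrinkage exponent.** The multiple is governed by
$$a=\begin{cases}(1+\lambda)\chi_\beta^2\,(m-r),&\rho>0,\\0,&\rho=0,\end{cases}\qquad\chi_\beta^2=(1-\beta^2)^2+\beta^4\frac{1-\beta}{1+\beta}.\tag{3}$$
The constant $\chi_\beta$ also appears in the noise bound of Zhou et al. Ordinary Landing without momentum has $a=m-r$. At $\beta=0.9$ we have $\chi_\beta^2\approx0.07$, and the choice $\lambda=\chi_\beta^{-2}-1$ restores $a=m-r$. We always choose $\lambda$ so that $0\le a\le a_{\max}$. This requires neither $k$ nor the noise level.

## 4 Theoretical Analysis

We first identify the limiting dynamics and their effective dimension. We then prove global guarantees and compare sample complexities.

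**Assumption 4.1 (Objective and noise).** The loss $f$ is $C^\infty$, and $\nabla f$ is $L$-Lipschitz. For a scale parameter $N\to\infty$,
$$G_t=\nabla f(W_t)+\sigma\sqrt N\,Z_t+\zeta_t,\qquad\gamma_t=h(t/N)/N.$$
Here $\sigma>0$, and $h$ is positive and locally Lipschitz. The $Z_t$ are identically distributed, bounded, centered, independent of the past, and have identity covariance. The $\zeta_t$ are conditionally centered and are bounded when $W_t$ is bounded.

This is the usual local asymptotic regime of statistics. For example, consider regression data $y=N^{-1/2}W_\star v+\sigma\epsilon$, with $v,\epsilon$ independent, bounded, centered and isotropic. One-sample gradients for the model $N^{-1/2}Wv$ satisfy the assumption with the squared loss. Time $s$ below corresponds to $sN$ samples.

**Proposition 4.1 (Diffusion limit and stationary law).** *Under Assumption 4.1, $W_{\lfloor sN\rfloor}$ converges in law on bounded time intervals to the solution of the Itô equation*
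$$dW=-h\,\Pi\big(\nabla f(W)\,ds+\sigma\,dZ\big)-\tfrac12a\sigma^2h^2\,W^{\dagger\top}ds,\tag{4}$$
*where $Z$ is a standard matrix Brownian motion. The solution remains in $\mathcal M_r$ for all time. For constant $h$, put $\tau=\sigma^2h/2$. Then the process is reversible with respect to*
$$\pi_a(dW)\propto\exp\big(-f(W)/\tau\big)\prod_{i\le r}\sigma_i(W)^{-a}\;\mathrm{vol}(dW).\tag{5}$$

The proof allows $\lambda$ to change finitely many times. It also covers the retractions in Table 1. From now on, $W_s$ denotes the solution of (4).

**Table 1. Feasibility treatments under the same direction rule.**

| Treatment | Exponent $a$ |
|---|---|
| No Landing | $0$ |
| Retraction of $B$ with compensation in $A$ | $0$ |
| Truncated-SVD retraction of the product | $0$ |
| Landing on $B$, or polar retraction of $B$ alone | $\chi_\beta^2(m-r)$ |
| SteinLand | any value in $[0,a_{\max}]$ |

In this regime the benefit comes from leaving the correction uncompensated. Infeasibility itself makes no further difference.

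The exponent determines the excess loss, even for nonconvex objectives.

**Theorem 4.2 (Effective dimension).** *Let Assumption 4.1 hold. Suppose $W_\star$ has rank $k\le r$, $\nabla f(W_\star)=0$, and $f(W)-f(W_\star)\ge\frac\alpha2\|W-W_\star\|^2$ on $\mathcal M_r$ for some $\alpha>0$. Then, as $\tau\to0$,*
$$\mathbb E_{\pi_a}f-f(W_\star)=\frac\tau2\,\big(d_k(a)+o(1)\big).$$

For finite-time guarantees we add restricted convexity.

**Assumption 4.2 (Restricted strong convexity).** For some $\alpha>0$ and all $W,W'$ of rank at most $r$,
$$f(W')\ge f(W)+\langle\nabla f(W),W'-W\rangle+\tfrac\alpha2\|W'-W\|^2.$$
We write $\kappa=L/\alpha$.

We initialize at the noise level: $B_0$ is uniform on $\mathrm{St}(m,r)$, and $A_0$ has independent $\mathcal N(0,\tau/(2L))$ entries. The letter $K$ denotes a quantity bounded by a fixed polynomial in $m,n,L,1/\alpha,\tau,1/\tau,\|\nabla f(0)\|$ and $\|W_\star\|$.

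**Theorem 4.3 (Global oracle inequalities).** *Let Assumptions 4.1–4.2 hold, with $a=m-r$ and constant $h$. Draw $\hat s$ uniformly from $[0,T/h]$, independently of the process.*

***(i) General losses.*** *For every matrix $W_\star$ of rank $k\le r/(\kappa^2+2)$,*
$$\mathbb E f(W_{\hat s})\le f(W_\star)+\tau\big[rn+14\kappa k(m+n)\big]+K/\sqrt T.$$

***(ii) Squared loss.*** *For a target of any rank and every $k\le r-2$,*
$$\mathbb E\|W_{\hat s}-W_\star\|^2\le\sum_{i>k}\theta_i^2+\tau\big[rn+k(m-r)\big]+K/\sqrt T.$$
*Under $\pi_{m-r}$, the same bound holds without the last term. Moreover, $\widehat W=W-\tau(n-r-1)W^{\dagger\top}$ satisfies*
$$\mathbb E_{\pi_{m-r}}\|\widehat W-W_\star\|^2\le\sum_{i>k}\theta_i^2+\tau\big[k(m+n-k)+(r-k)(r-k+1)\big].$$
*Without Landing, $\mathbb E_{\pi_0}\|W-W_\star\|^2\ge\tau d$ for every target.*

These bounds hold for all admissible $k$ at once and do not involve $1/\theta_k$. By Theorem 4.2, the coefficient $rn+k(m-r)$ is sharp.

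A comparison at equal step sizes leaves open whether a better schedule could replace Landing. Our main result rules this out. Its upper bound uses a *two-phase schedule*, with parameters $s_0,s_1$ and a switching time $\hat s$ drawn uniformly from $[0,s_1]$:

- For $s\le\hat s$, use $h=1/(\alpha s_0)$ and exponent $m-r$.
- For $s>\hat s$, use $h=1/(\alpha(s_0+s-\hat s))$ and any fixed exponent $a\in[0,a_{\max}]$.

**Theorem 4.4 (Sample complexity with and without Landing).** *Let Assumptions 4.1–4.2 hold. Suppose $\nabla f(W_\star)=0$, where $W_\star$ has rank $k$ with $1\le k<r$.*

***(i) Without Landing.*** *Let $a=0$. For any deterministic schedules, which may depend on $f$ and on the horizon $s$,*
$$\liminf_{s\to\infty}\ s\,\mathbb E\|W_s-W_\star\|^2\ge\frac{\sigma^2d}{L^2},\qquad\limsup_{s\to\infty}\ \mathbb P\Big(s\|W_s-W_\star\|^2\le\frac{\sigma^2d}{2L^2}\Big)\le e^{-d/11}.$$

***(ii) With SteinLand.*** *Suppose $r\ge(\kappa^2+2)k$, or suppose $f$ is the squared loss and $r\ge k+2$. Fix $\delta\in(0,1)$. There are $s_0,s_1$, polynomial in $m,n,L,1/\alpha,\sigma,1/\sigma,\theta_1,1/\theta_k,1/\delta$, and an event $\mathcal G$ of probability at least $1-\delta$, such that the two-phase schedule satisfies*
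$$\limsup_{s\to\infty}\ s\,\mathbb E\big[\|W_s-W_\star\|^2\,\big|\,\mathcal G\big]\le\frac{\sigma^2d_k(a)}{\alpha^2}.$$
*For the squared loss, conditionally on $\mathcal G$, the variable $s\|W_s-W_\star\|^2/\sigma^2$ converges in law to $\chi^2_{d_k(a)}$.*

The schedule needs bounds on the listed quantities, but not the value of $k$. For the squared loss with Gaussian noise, an efficient estimator that knows the rank pays for $k(m+n-k)$ parameters. With $a=a_{\max}$, the SteinLand iterate exceeds this by a term independent of the layer size. For $m=n=2048$, $r=16$ and $k=2$, the counts are at least $65{,}280$ without Landing, $8{,}412$ with SteinLand, and $8{,}188$ with known rank.

Part (i) concerns the iterate itself. It does not apply to procedures that add a separate rank-selection step.

## 5 Conclusion

Restoring a Stiefel constraint without compensating the other factor performs Efron–Morris shrinkage on the adapter. When the rank is over-specified, this changes the leading statistical error, and no step-size schedule reproduces the change. SteinLand adjusts the strength of the effect with one extra term and nearly attains the error of an estimator that knows the rank.

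Three questions remain. Equations (1) and (2) also hold for polar directions and anisotropic noise, but our risk bounds do not cover those cases. Theorem 4.4(ii) is asymptotic for each fixed target, and a uniform finite-sample version is open. Finally, we have not tested how much of the accuracy gain reported for language models is due to this mechanism.

## Appendix A. Product Geometry

Throughout the appendices, write
$$F=\nabla f(W),\qquad E=W-W_\star,\qquad x=\|E\|^2,\qquad w=\|W^\dagger\|.$$

**Lemma A.1 (Traces and volume).**

*(a) Summing over an orthonormal basis $\{\xi\}$ of $\mathcal S_W$,*
$$\sum_\xi(I-P)\xi W^\dagger\xi=0,\qquad\sum_\xi W^{\dagger\top}\xi^\top(I-P)\xi=(m-r)W^{\dagger\top}.$$
*The second fundamental form $\mathrm{II}$ of $\mathcal M_r$ has zero trace.*

*(b) The map $(B,A)\mapsto BA$ sends the product of Haar and Lebesgue measure to a constant multiple of $e^{-(m-r)\ell}\,\mathrm{vol}$.*

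*(c) We have $\operatorname{grad}\ell=W^{\dagger\top}$ and $\Delta_{\mathcal M_r}\ell=(m+n-2r-1)w^2$.*

*Proof.* (a) Use the basis $u_iv_j^\top$ from a full singular value decomposition, with $i\le r$ or $j\le r$. The matrix $\xi W^\dagger\xi$ vanishes unless $i=j\le r$, and in that case $I-P$ annihilates it. In the second sum, only $i>r$, $j\le r$ contribute, and each such term is $W^{\dagger\top}v_jv_j^\top$.

By (1), the curve $W-t\xi+t^2(I-P)\xi W^\dagger\xi$ lies in $\mathcal M_r$ for small $t$. Hence $\mathrm{II}(\xi,\xi)=2(I-P)\xi W^\dagger\xi(I-Q)$, which has zero trace. This minimality is known (Bordemann et al., 2021).

(b) A complement to the $O(r)$-fibers consists of the variations $(\dot B,\dot A)$ with $B^\top\dot B=0$. These map to the orthogonal sum $\dot BA+B\dot A$. The Jacobian is $\det(AA^\top)^{(m-r)/2}=e^{(m-r)\ell}$.

(c) For feasible factors, $\ell=\frac12\log\det AA^\top$. Its gradient is induced by $\dot B=0$ and $\dot A=(AA^\top)^{-1}A$, and equals $W^{\dagger\top}$. Differentiating the three occurrences of $A$ shows that this field has Euclidean divergence $(n-r-1)w^2$. By (b), that divergence equals $\Delta_{\mathcal M_r}\ell-(m-r)w^2$. ∎

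**Lemma A.2 (Geometry near a lower-rank target).** *If $W_\star$ has rank $k\le r$, then*
$$\|E-\Pi E\|\le\frac x{\theta_k},\qquad\langle W^{\dagger\top},E\rangle=r-k-\vartheta,\qquad|\vartheta|\le\frac{\sqrt{kx}+xw}{\theta_k}.$$
*For $k=0$, both error terms vanish.*

*Proof.* Insert $W_\star=W_\star W_\star^\dagger W_\star$ to obtain
$$E-\Pi E=-(I-P)W_\star(I-Q)=-(I-P)EW_\star^\dagger E(I-Q).$$
Next, $\langle W^{\dagger\top},E\rangle=r-\operatorname{tr}(W_\star^\dagger W_\star W^\dagger W_\star)$. Expanding $W_\star=W-E$ gives
$$W_\star W^\dagger W_\star=W_\star+\big[(I-P)E(I-Q)-PEQ\big]+EW^\dagger E.$$
The bracket has norm at most $\sqrt x$. Taking the trace against $W_\star^\dagger$ proves the claim. ∎

By Lemma A.1(a), $\Pi\,dZ$ has no Itô–Stratonovich correction, so it drives Brownian motion on $\mathcal M_r$. Itô's formula for (4) now gives
$$\operatorname{drift}(x)=-2h\langle F,\Pi E\rangle+\sigma^2h^2\big(d_k(a)+a\vartheta\big),\tag{6}$$
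$$\operatorname{drift}(\ell)=-h\langle F,W^{\dagger\top}\rangle+\tfrac12\sigma^2h^2(a_{\max}+1-a)w^2.\tag{7}$$
The quadratic variation of $x$ has rate $4\sigma^2h^2\|\Pi E\|^2$. For $a=0$, (6) holds for a target of any rank, with last term $\sigma^2h^2d$.

## Appendix B. The Diffusion Limit

*Proof of Proposition 4.1.*

**The limiting process.** The function $V=\|W\|^2-\ell$ is proper on $\mathcal M_r$ and at least $\|W\|^2/2$. By (7), $\operatorname{drift}(-\ell)\le\|F\|^2/(2\sigma^2)$. Together with (6) for $W_\star=0$, this bounds the drift of $V$ by a multiple of $1+V$ on bounded time intervals. Stopping and Gronwall's inequality show that the solution neither explodes nor loses rank.

For constant $h$, the generator is
$$h\big[\tau\Delta_{\mathcal M_r}-\langle\operatorname{grad}(f+a\tau\ell),\operatorname{grad}\,\cdot\,\rangle\big].$$
This is $h\tau$ times the weighted Laplacian of (5), which proves reversibility.

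**The Landing term.** Stop the iteration when $W_t$ leaves a fixed compact subset of $\mathcal M_r$, and consider $t=O(N)$. Then $\|\bar H_t\|=O(\sqrt N)$ and $\|\Delta_t\|=O(N^{-1/2})$.

Suppose $\rho>0$. Induction in (2) gives $\|C_t\|=O(1/N)$ and uniformly conditioned factors. Multiply (2) by $B_t$ on the left and $A_t$ on the right. With $M_t=B_tC_tA_t$, this gives
$$2\rho M_t=W_t^{\dagger\top}\Delta_t^\top(I-P_t)\Delta_t+M_t-M_{t+1}+O(N^{-3/2}).$$
The differences telescope, and the errors sum to $O(N^{-1/2})$. For $\rho=0$ there is no Landing term.

**The momentum term.** The momentum recursion gives
$$J_t-\Pi_tG_t=\frac{\beta^2}{1-\beta}\big[\bar H_{t-1}-\bar H_t+(\Pi_t-\Pi_{t-1})\bar H_{t-1}\big].$$
After multiplication by $\gamma_t$, the first difference sums by parts to $O(N^{-1/2})$. Since $\bar H_{t-1}$ is tangent at $W_{t-1}$,
$$\gamma_t(\Pi_t-\Pi_{t-1})\bar H_{t-1}=-\mathrm{II}(\Delta_{t-1},\gamma_{t-1}\bar H_{t-1})+O(N^{-3/2}).$$
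Thus, up to $o(1)$, $W_t-W_0$ equals $-\sum_j\gamma_j\Pi_jG_j$ plus sums of the three bilinear forms in Lemma A.1(a).

**Averaging.** Put $q=\lceil\log^2N\rceil$. Unrolling the momentum and freezing the projector gives
$$\Delta_t=\frac{\sigma h(t/N)}{\sqrt N}\,\Pi_{t-q}\sum_{j=0}^qc_jZ_{t-j}+O(q^2/N),$$
where $c_0=1-\beta^2$ and $c_j=(1-\beta)\beta^{j+1}$ for $j\ge1$. Note that $\sum_{j\ge0}c_j^2=\chi_\beta^2$. The same expansion holds for $\gamma_t\bar H_t$ with weights $(1-\beta)\beta^j$.

Substitute these expansions into each bilinear form, and freeze its coefficients at $W_{t-q}$. The total error is $O(q^2N^{-1/2})$. Given the history before $Z_{t-q}$, the mean of each frozen form is a multiple of its trace over the tangent space. The centered terms have size $O(1/N)$ and form martingale differences within each residue class modulo $q+1$. By Doob's inequality, the supremum of their partial sums is $O(\sqrt{q/N})$ in $L^2$.

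By Lemma A.1(a), only the Landing form has nonzero trace. Its contribution per step is asymptotic to
$$-\frac{1+\lambda}2\,\frac{\sigma^2h^2\chi_\beta^2}N\,(m-r)W^{\dagger\top}.$$
The terms $\zeta_t$ contribute a martingale of size $O(N^{-1/2})$.

**Convergence.** We have written the stopped iteration as the Euler scheme for (4), driven by $N^{-1/2}\sum_tZ_t$, plus a remainder that tends to zero uniformly in probability. For bounded Lipschitz coefficients, such a scheme converges in law to the solution (Kurtz and Protter, 1991). Extend the coefficients off the compact set and apply this result. Nonexplosion then removes the stopping.

For Table 1, a polar retraction of $B$ adds $-\frac12\gamma^2BD_B^\top D_B+O(N^{-3/2})$ to the tentative $B$-update. This produces the Landing form with $\lambda=0$. The truncated SVD gives $W-\Delta+\frac12\mathrm{II}(\Delta,\Delta)+O(N^{-3/2})$, whose quadratic term has zero trace. ∎

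## Appendix C. The Effective Dimension

*Proof of Theorem 4.2.* By Lemma A.1(b), the density of $\pi_a$ in factor coordinates is at most a constant times
$$e^{-c\|A\|^2}\det(AA^\top)^{(m-r-a)/2}.$$
For $AA^\top$, this is a Wishart weight with $m+n-r-a\ge r+2$ degrees of freedom. Hence $w^2$, $\ell$ and all powers of $x$ are integrable, and the drifts (6) and (7) have mean zero under $\pi_a$. Using Cauchy–Schwarz in (7), we obtain
$$\mathbb E\langle F,\Pi E\rangle=\tau\big(d_k(a)+a\,\mathbb E\vartheta\big),\qquad\mathbb Ew^2\le L^2\,\mathbb Ex/\tau^2.\tag{8}$$

For small $\tau$, the set $\{x\le\tau\}$ contains a ball of radius $c\sqrt\tau$ in factor coordinates on which $\sigma_r(A)\ge c\sqrt\tau$. Its measure under $e^{-a\ell}\mathrm{vol}$ is therefore at least $\tau^C$. On this set, $f-f(W_\star)\le L\tau/2$. Quadratic growth then gives
$$\pi_a(x>z)\le C\tau^{-C}\exp\big(-\alpha z/(4\tau)\big).$$
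Consequently, $\mathbb Ex^p=O\big((\tau\log(1/\tau))^p\big)$ for each fixed $p>0$.

Lemma A.2, (8) and Cauchy–Schwarz now give $\mathbb E|\vartheta|=O(\tau^{1/2}\log^{3/2}(1/\tau))$. Taylor's theorem and Lemma A.2 give
$$\langle F,\Pi E\rangle=2\big(f(W)-f(W_\star)\big)+O(x^{3/2}).$$
The remainder bound is global, because both other terms are $O(x)$. Since $\mathbb Ex^{3/2}=o(\tau)$, the first identity in (8) proves the theorem. ∎

## Appendix D. Global Oracle Inequalities

Let $a=m-r$ and $\pi=\pi_a$. Measure time in units of $hs$, so that the horizon is $T$. Represent $W$ by a uniformly random feasible factorization $(B,A)$. By Lemma A.1(b), $\pi$ is then proportional to $e^{-f(BA)/\tau}\,dB\,dA$. Write $\bar{\mathbb E}$ for expectation at the random output time.

### D.1 Time-Averaged Integration by Parts

A *test field* is a smooth vector field $\psi=(\psi_B,\psi_A)$ on $\mathrm{St}(m,r)\times\mathbb R^{r\times n}$ with $B^\top\psi_B=0$, such that $\psi$ and its divergence grow polynomially. We also write $\psi$ for differentiation along the field, so $\psi W=\psi_BA+B\psi_A$. Define
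$$\mathcal A\psi=\langle F,\psi W\rangle-\tau\operatorname{div}\psi.$$

**Lemma D.1 (Approximate stationarity).** *Every test field satisfies $\mathbb E_\pi\mathcal A\psi=0$. If $\|\psi W\|\le K(1+\|A\|)^p$ for a fixed $p$, then $|\bar{\mathbb E}\mathcal A\psi|\le K/\sqrt T$.*

*Proof.* The first claim is the divergence theorem. Let $g_t$ be the density of the process with respect to $\pi$, and put $G=\|\nabla f(0)\|$. Our assumptions give
$$f(0)-\frac{G^2}\alpha+\frac\alpha4\|W\|^2\le f(W)\le f(0)+\frac{G^2}{2L}+L\|W\|^2.$$
Gaussian integration therefore yields
$$\log g_0\le H_0:=\frac{rn}2\log(4\kappa)+\frac{3G^2}{2\alpha\tau}.$$

We use two standard properties of the heat semigroup of a stochastically complete weighted manifold, started from a bounded density (Grigor'yan, 2009; Bakry et al., 2014). For $t>0$, $g_t$ lies in the $H^1(\pi)$-closure of $C_c^\infty(\mathcal M_r)$. Moreover, entropy dissipation gives
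$$\tau\int_0^T\!\!\int\frac{\|\operatorname{grad}g_t\|^2}{g_t}\,d\pi\,dt\le\int g_0\log g_0\,d\pi\le H_0.$$
The identity $\int g\,\mathcal A\psi\,d\pi=\tau\int\langle\operatorname{grad}g,\psi W\rangle\,d\pi$ holds for $g\in C_c^\infty(\mathcal M_r)$, and hence for $g_t$. By Cauchy–Schwarz,
$$|\bar{\mathbb E}\mathcal A\psi|\le\big(\tau H_0\,\bar{\mathbb E}\|\psi W\|^2/T\big)^{1/2}.$$

Finally, $\|A\|^2=\|W\|^2$ has drift at most $-\alpha\|W\|^2+G^2/\alpha+2\tau rn$. Its quadratic variation has rate $8\tau\|W\|^2$. Each fixed moment is therefore at most $K$, uniformly in time. ∎

Write $\phi\trianglelefteq\phi'$ if $\phi-\phi'\le\mathcal A\psi$ pointwise, for some field as in Lemma D.1. Such inequalities can be added. They imply both $\mathbb E_\pi\phi\le\mathbb E_\pi\phi'$ and $\bar{\mathbb E}\phi\le\bar{\mathbb E}\phi'+K/\sqrt T$.

### D.2 Divergence of Horizontal Fields

Let $U$ contain the top $k$ left singular vectors of $W_\star$. Define
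$$X=U^\top B,\qquad R=(I-P)U,\qquad S=R^\top R=I_k-XX^\top,\qquad\Omega=I_r-X^\top X.$$
These matrices have operator norm at most one, and $SX=X\Omega$.

**Lemma D.2 (Divergence formula).** *For a smooth map $g:\mathbb R^{k\times r}\to\mathbb R^{k\times r}$,*
$$\operatorname{div}_B\big(R\,g(X)\big)=-(m-r)\langle X,g\rangle+\operatorname{tr}\big(Y\mapsto\mathrm Dg(X)[SY]\big).\tag{9}$$

*Proof.* Variations that rotate the columns of $B$ within their span leave $P$ fixed. The derivative of the field is then orthogonal to that span, so they contribute nothing.

For a variation $\dot B$ with $B^\top\dot B=0$, the component of the derivative orthogonal to $B$ is
$$-\dot BX^\top g+R\,\mathrm Dg[R^\top\dot B].$$
Taking the trace over these variations gives (9). ∎

Below we use that $Y\mapsto M_1YM_2$ has trace $\operatorname{tr}M_1\operatorname{tr}M_2$, while $Y\mapsto M_1Y^\top M_2$ has trace $\langle M_1,M_2\rangle$.

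### D.3 General Losses

*Proof of Theorem 4.3(i).*

**A first-order field.** Take $\psi^0=(-RX,\ A-B^\top W_\star)$. Direct substitution and (9) give
$$\psi^0W=E-RU^\top E,\qquad\operatorname{div}\psi^0=rn+k(m-r)-m\operatorname{tr}S.$$
Restricted strong convexity therefore yields
$$f(W)-f(W_\star)\ \trianglelefteq\ \tau[rn+k(m-r)]+\langle F,RU^\top E\rangle-\tfrac\alpha2x.\tag{10}$$
This proves the case $k=0$. For $k\ge1$, the matrix $RU^\top E$ need not be tangent, so we control the remaining term at second order.

**A second-order inequality.** For a smooth test field with polynomially growing derivatives,
$$\mathcal A\big((\mathcal A\psi)\psi\big)=(\mathcal A\psi)^2-\tau\,\psi(\mathcal A\psi).$$
Hence $0\trianglelefteq\psi(\mathcal A\psi)$. Define
$$\varphi=\big((I-P)\,\psi\psi_B,\ \ \psi\psi_A-\psi_B^\top\psi_BA\big).$$
Differentiating $B^\top\psi_B=0$ shows that $\psi\psi W=\varphi W+2\psi_B\psi_A$. Expanding $\psi(\mathcal A\psi)$ and subtracting $\mathcal A\varphi$, we obtain
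$$-2\langle F,\psi_B\psi_A\rangle\ \trianglelefteq\ L\|\psi W\|^2+\tau\big(\operatorname{div}\varphi-\psi\operatorname{div}\psi\big).\tag{11}$$

**Choice of field.** Put $\omega=\operatorname{tr}\Omega\ge r-k$ and $c^2=\kappa r/(r-k)^2$. For a constant matrix $\Xi\in\mathbb R^{k\times r}$, let
$$\psi_B=cR\,\Xi\,\Omega,\qquad\psi_A=-(c\omega)^{-1}\Xi^\top U^\top E.$$
We average (11) over a standard Gaussian $\Xi$. All terms are quadratic in $\Xi$, so this average equals a sum over $kr$ basis matrices.

The left side averages to $2\langle F,RU^\top E\rangle$. Since $\Omega A=B^\top(I-UU^\top)E$,
$$\mathbb E_\Xi\|\psi W\|^2\le c^2k\|(I-UU^\top)E\|^2+\frac r{c^2\omega^2}\|U^\top E\|^2\le\frac x\kappa.$$
The last step uses $(r-k)^2\ge r(r-2k)\ge\kappa^2kr$.

**Divergence in $A$.** The field $\psi_B$ does not depend on $A$, and $\psi_A$ is affine in $A$. The $A$-part of $\operatorname{div}\varphi-\psi\operatorname{div}\psi$ is therefore
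$$\operatorname{tr}\big((\mathrm D_A\psi_A)^2\big)-n\|\psi_B\|^2.$$
Its mean is at most $n\|X\|^2/(c\omega)^2\le nk/r$.

**Divergence in $B$.** Formula (9) gives $\operatorname{div}_B\psi_B=-c(m+1)\langle\Xi,X\Omega\rangle$. Along $\psi$,
$$\psi X=cS\Xi\Omega,\qquad(I-P)\,\psi R=-cR\,\Xi\,\Omega X^\top.$$
It follows that
$$\varphi_B=-c^2R\big[\Xi\Omega X^\top\Xi\Omega+\Xi X^\top S\Xi\Omega+\Xi\Omega\Xi^\top SX\big],\qquad\mathbb E_\Xi\varphi_B=-c^2RX(2\Omega^2+\omega\Omega).$$

The derivative of $X\mapsto X\Omega^j$ has operator norm at most $2j+1$ on a space of dimension $kr$. Hence
$$|\mathbb E_\Xi\,\psi\operatorname{div}_B\psi_B|\le3c^2(m+1)kr,\qquad|\operatorname{div}_B(RX\Omega^j)|\le(2j+1)km.$$
The derivative of $\omega$ along $RX\Omega$ has absolute value at most $2k$. Since $r\ge3k$, the mean of the $B$-part is at most
$$c^2\big[3(m+1)kr+10km+3kmr+2k\big]\le11c^2kmr\le25\kappa km.$$

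**Conclusion.** Inequality (11) now reads
$$\langle F,RU^\top E\rangle\ \trianglelefteq\ \tfrac\alpha2x+\tfrac\tau2\big(25\kappa km+nk/r\big).$$
Adding (10) cancels the terms in $x$ and proves the claim. ∎

### D.4 The Squared Loss

*Proof of Theorem 4.3(ii).* Put $\bar A=B^\top W_\star$, with singular values $\nu_1\ge\dots\ge\nu_r$. Then
$$x=\|A-\bar A\|^2+\|W_\star\|^2-\|\bar A\|^2.\tag{12}$$
The field $(0,A-\bar A)$ gives $\|A-\bar A\|^2\trianglelefteq\tau rn$. The first two assertions therefore follow once we show
$$\sum_{i\le k}\theta_i^2-\sum_{i\le k}\nu_i^2\ \trianglelefteq\ \tau k(m-r).\tag{13}$$

Set $\epsilon=\tau/(\tau+\theta_1^2)$, $p=XX^\top$ and $\Gamma=(p+\epsilon I)^{-1}$. Use the field
$$\psi_B=(1+\epsilon)R\Gamma X,\qquad\psi_A=\psi_B^\top W_\star.$$
It leaves $A-\bar A$ fixed. With $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_k)$, equation (12) gives
$$-\psi f=(1+\epsilon)\operatorname{tr}(\Theta^2p\Gamma)-(1+\epsilon)\operatorname{tr}(X^\top\Gamma X\bar A\bar A^\top).$$
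We have $(1+\epsilon)p\Gamma=I-\epsilon\Gamma S$. Also, $(1+\epsilon)X^\top\Gamma X$ has rank at most $k$ and eigenvalues in $[0,1]$. Thus
$$-\psi f\ge\sum_{i\le k}(\theta_i^2-\nu_i^2)-\epsilon\theta_1^2\operatorname{tr}(\Gamma S).$$

By (9),
$$\frac{\operatorname{div}\psi}{1+\epsilon}=-(m-r)\operatorname{tr}(p\Gamma)+\big(r-\operatorname{tr}(p\Gamma)\big)\operatorname{tr}(\Gamma S)-\operatorname{tr}(p\Gamma^2S).$$
Hence $\operatorname{div}\psi\ge-k(m-r)+(r-k-1)\operatorname{tr}(\Gamma S)$. Since $k\le r-2$ and $\epsilon\theta_1^2\le\tau$, the two estimates combine to give
$$\mathcal A(-\psi)\ge\sum_{i\le k}(\theta_i^2-\nu_i^2)-\tau k(m-r).$$
This is (13).

For $\widehat W$, put $b=\tau(n-r-1)$. Under $\pi$ and given $B$, the matrix $A$ is Gaussian with mean $\bar A$ and independent entries of variance $\tau$. Gaussian integration by parts, with the divergence computed in Lemma A.1(c), gives the Efron–Morris risk identity
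$$\mathbb E\big[\|A-b(AA^\top)^{-1}A-\bar A\|^2\,\big|\,B\big]=\tau rn-b^2\,\mathbb E\big[\operatorname{tr}(AA^\top)^{-1}\,\big|\,B\big].$$

Work in the left singular basis of $\bar A$. The reciprocal of $((AA^\top)^{-1})_{ii}$ is the squared distance of row $i$ from the span of the other rows. Given those rows, it is $\tau$ times a noncentral $\chi^2_{n-r+1}$ variable with noncentrality at most $\nu_i^2/\tau$. Its Poisson mixture representation and Jensen's inequality give
$$\mathbb E\big[((AA^\top)^{-1})_{ii}\,\big|\,B\big]\ge(b+\nu_i^2)^{-1}.$$
The conditional risk is therefore at most
$$\tau r(r+1)+\sum_i\frac{b\nu_i^2}{b+\nu_i^2}\le\tau r(r+1)+kb+\sum_{i>k}\nu_i^2.$$
Add $\|W_\star\|^2-\|\bar A\|^2$ and apply (13) to obtain the stated bound.

Finally, for $a=0$, stationarity in (6) gives $\mathbb E_{\pi_0}\|\Pi E\|^2=\tau d$. Since $x\ge\|\Pi E\|^2$, the last assertion follows. ∎

## Appendix E. Proofs of the Sample-Complexity Bounds

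### E.1 The Lower Bound without Landing

*Proof of Theorem 4.4(i).* Fix a horizon $s$ and $z>0$. For $0\le t\le s$, define
$$b_t=\exp\Big(-L\int_t^sh\Big),\qquad v_t=\sigma^2\int_t^sh^2b^2,\qquad\Lambda_t=\frac{zb_t^2}{1+2zv_t}.$$
Then $\dot\Lambda=2Lh\Lambda+2\sigma^2h^2\Lambda^2$. By (6), $x$ has drift at least $-2Lhx+\sigma^2h^2d$. Its quadratic variation has rate at most $4\sigma^2h^2x$. Itô's formula shows that $(1+2zv_t)^{-d/2}e^{-\Lambda_tx_t}$ is a bounded supermartingale. Hence
$$\mathbb Ee^{-zx_s}\le(1+2zv_0)^{-d/2}\,\mathbb E\exp\Big(-\frac{zb_0^2x_0}{1+2zv_0}\Big).\tag{14}$$

Since $L\int_0^shb=1-b_0$, Cauchy–Schwarz gives $v_0\ge\sigma^2(1-b_0)^2/(L^2s)$. Set $z=\eta L^2s/\sigma^2$ for a fixed $\eta>0$, and let $s\to\infty$. Pass to a subsequence along which $b_0$ converges and $zv_0$ converges in $[0,\infty]$.

If $b_0\to0$, then $\lim zv_0\ge\eta$. If $zv_0\to\infty$, the first factor in (14) tends to zero. In the remaining case the second factor tends to zero, because $x_0\ge\sigma_r(W_0)^2>0$. Therefore
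$$\limsup_{s\to\infty}\ \mathbb E\exp\big(-\eta L^2sx_s/\sigma^2\big)\le(1+2\eta)^{-d/2}.$$
Jensen's inequality and $\eta\to0$ give the expectation bound. Markov's inequality with $\eta=1/2$ gives the probability bound $e^{d/4}2^{-d/2}\le e^{-d/11}$. ∎

### E.2 The Upper Bound for SteinLand

*Proof of Theorem 4.4(ii).* Rescale $f$, $\sigma$ and $h$ so that $\alpha=1$ and $L=\kappa$. The first phase then has $\tau=\sigma^2/(2s_0)$.

**First phase.** By Theorem 4.3, a polynomially large $s_1$ gives $\bar{\mathbb E}x\le K_1\tau$, where $K_1$ is polynomial in $m,n,\kappa$. In the time units of Appendix D, (7) gives
$$\operatorname{drift}(\ell)\ge\tfrac\tau2w^2-\kappa^2x/(2\tau).$$
Integrate this after localization. Using $-w^2\le\ell\le\|W\|^2$ at the endpoints, we obtain $\bar{\mathbb E}w^2\le\kappa^2\bar{\mathbb E}x/\tau^2+K/T$. After increasing $s_1$ and $K_1$, the state at the switching time satisfies
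$$\mathbb Ex\le K_1\tau,\qquad\mathbb Ew^2\le K_1/\tau.\tag{15}$$

**Confinement in the second phase.** Use the clock $u=s_0+s-\hat s$, so that $h=1/u$. Define
$$\bar x=\frac{\theta_k^2}{64\kappa^2(a+1)^2},\qquad u_*=\inf\{u\ge s_0:\ u^{7/8}x\ge s_0^{7/8}\bar x\},\qquad\mathcal G=\{u_*=\infty\}.$$
Before $u_*$ we have $\|W\|_{\mathrm{op}}\le2\theta_1$. With $b=1/(4\kappa^2)$, the function
$$V=x+\frac{b\sigma^2}u\big(r\log(2\theta_1)-\ell\big)$$
then satisfies $V\ge x$.

Lemma A.2 and restricted convexity give $\langle F,\Pi E\rangle\ge x-\kappa x^{3/2}/\theta_k$. Equation (7) and Young's inequality give
$$\operatorname{drift}(-\ell)\le\frac{2\kappa^2x}{\sigma^2}-\frac{3\sigma^2w^2}{8u^2},\qquad\frac{a\sigma^2xw}{u^2\theta_k}\le\frac{b\sigma^4w^2}{4u^3}+\frac{a^2x^2}{bu\theta_k^2}.$$
Before $u_*$, we also have
$$\frac{2\kappa\sqrt x}{\theta_k}+\frac{a^2x}{b\theta_k^2}\le\frac12,\qquad\frac{a\sqrt{kx}}{\theta_k}\le d.$$
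Combining these estimates with (6) and the bound on $\vartheta$ yields
$$\operatorname{drift}(V)\le-\frac Vu+\frac{2\sigma^2d}{u^2}-\frac{b\sigma^4w^2}{8u^3}.\tag{16}$$

At $u=s_0$, both $x$ and $V$ are at most $V_0:=x+4b\tau\theta_1\sqrt r\,w$. Apply optional stopping to $u^{7/8}V$, after localization, and use (16). This gives
$$\mathbb P(\mathcal G^c)\le\frac{\mathbb EV_0+16\sigma^2d/s_0}{\bar x},\qquad\mathbb E\int_{s_0}^{u_*}u^{-17/8}w^2\,du<\infty.\tag{17}$$
By (15), the numerator is at most $(K_1+32d)\tau+\theta_1\sqrt{rK_1\tau}$. A polynomially large $s_0$ therefore gives $\mathbb P(\mathcal G)\ge1-\delta$.

**The leading constant.** Put $y=u^2x/\sigma^2$ and $\nu=d_k(a)$. By (6),
$$\operatorname{drift}(y)\le\nu+\varrho,\qquad\varrho:=\frac{2\kappa ux^{3/2}}{\sigma^2\theta_k}+a|\vartheta|.$$
Before $u_*$, we have $x=O(u^{-7/8})$ with a deterministic constant. Apply Cauchy–Schwarz and (17) to the term $xw$ in Lemma A.2. For a terminal time $\bar u$, this gives
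$$\mathbb E\int_{s_0}^{\bar u\wedge u_*}\varrho\,du=O(\bar u^{11/16}).\tag{18}$$
Since $y\ge0$,
$$\mathbb E[y_{\bar u};\mathcal G]\le\mathbb Ey_{s_0}+\nu\,\mathbb E[\bar u\wedge u_*]+o(\bar u)=\nu\bar u\,\mathbb P(\mathcal G)+o(\bar u).$$
We apply this with $\bar u=s_0+s-\hat s$. This time is known at the start of the phase and differs from $s$ by a bounded amount. Dividing by $s$ proves the expectation bound.

**The limit law.** For the squared loss, $|\operatorname{drift}(y)-\nu|\le\varrho$. The quadratic variation of $y$ has rate $4(y-\varrho')$, where
$$\varrho'=u^2\|E-\Pi E\|^2/\sigma^2\le u\varrho/2.$$
Fix $\eta>0$ and define
$$\Lambda_u=\frac\eta{\bar u+2\eta(\bar u-u)},\qquad\Psi_u=(\bar u\Lambda_u/\eta)^{\nu/2}\exp(-\Lambda_uy_u)\in[0,1].$$
Since $\dot\Lambda=2\Lambda^2$ and $\Lambda\le\eta/\bar u$, Itô's formula gives
$$|\operatorname{drift}(\Psi)|\le(\eta+\eta^2)\varrho/\bar u.$$
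By (18), $\mathbb E\Psi_{\bar u\wedge u_*}-\mathbb E\Psi_{s_0}\to0$.

At any finite time $u$, we have $\Psi_u\to(1+2\eta)^{-\nu/2}$ as $\bar u\to\infty$. This applies at $s_0$, and also at $u_*$ on $\mathcal G^c$. Dominated convergence therefore yields
$$\mathbb E\big[\exp(-\eta y_{\bar u}/\bar u)\,\big|\,\mathcal G\big]\longrightarrow(1+2\eta)^{-\nu/2}.$$
This is the Laplace transform of $\chi^2_\nu$. Since $\bar u/s\to1$, the proof is complete. ∎
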